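# Last-iterate rates for Lipschitz variational inequalities: the Minty condition versus quasimonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several projection algorithms for nonmonotone variational inequalities converge globally as soon as the dual (Minty) problem has a solution, but their complexity bounds concern only the best iterate. We study how fast the residual can be forced to zero along the whole sequence of points at which the mapping is evaluated. The feasible set is a compact convex set with interior in $\mathbb R^n$, $n\ge2$, and the Lipschitz constant is known. Under the Minty condition alone, the optimal uniform rate is $k^{-1/(n-1)}$, even for randomized algorithms. Moreover, an algorithm whose evaluation points always converge has no uniform rate at all. For quasimonotone mappings both obstructions disappear. We give a globally convergent algorithm with rate $O(k^{-1}\log k)$ in every fixed dimension, the constant depending on the dimension and on a bound for the mapping. For $n\ge5$, no deterministic algorithm has a summable rate, even for monotone mappings. If the mapping is quasimonotone on the whole space, a variant of the algorithm has the dimension-free rate $O(k^{-1/6})$. All bounds count evaluations of the mapping, not arithmetic operations.

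**Keywords** Nonmonotone variational inequality · Minty condition · Quasimonotone mapping · Last-iterate rate · Global convergence

## 1 Introduction

Let $n\ge2$, let $C\subset\mathbb R^n$ be a compact convex set with nonempty interior, and let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous. The variational inequality VI$(F,C)$ and its dual have the solution sets

$$S:=\{x^*\in C:\langle F(x^*),x-x^*\rangle\ge0,\ \forall x\in C\},$$

$$S_D:=\{x^*\in C:\langle F(x),x-x^*\rangle\ge0,\ \forall x\in C\}.$$

We have $S\ne\emptyset$ and $S_D\subset S$. The requirement $S_D\neq\emptyset$ is the *Minty condition*. Accuracy is measured by the residual

$$r(x):=\|x-\Pi_C(x-F(x))\|,$$

where $\Pi_C$ is the metric projection onto $C$.

The extragradient algorithm [1] and the subgradient extragradient algorithm [2] were designed for monotone mappings. Ye and He [3] showed that the Minty condition alone gives a convergent sequence if the half-spaces generated along the way are kept. Ye [4] reduced the cost of using these half-spaces. Chen, Huang and Zhang [5] built the same device into the subgradient extragradient algorithm. They proved that their algorithms ISEGS and ISEGA converge globally, and they estimated the smallest of the first $k$ steps. Best-iterate bounds under the Minty condition were also obtained by Dang and Lan [6]. Anagnostides, Farina, Sandholm and Zhang [7] gave a polynomial-time algorithm for finding one point with small residual. These results suggest that generalized monotonicity is dispensable once $S_D\ne\emptyset$.

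None of them says how good the $k$-th point is. This matters when $F$ is observed by putting a point into effect, as with a traffic flow or a strategy profile in a repeated game. Such *last-iterate* rates are known for monotone mappings. The extragradient algorithm has rate $k^{-1/2}$ [8, 9, 10], and anchored methods have rate $k^{-1}$ [11, 12]. There are extensions to negatively comonotone mappings [13]. We are not aware of a uniform last-iterate rate for the residual for the Minty, quasimonotone or pseudomonotone classes.

This paper asks whether the global convergence theorem of [5] can be given such a rate, by any algorithm. Every point $x^k$ at which $F$ is evaluated counts as an iterate. The results are as follows.

| Assumption | Rate attained for $r(x^k)$ | Lower bound | Rate together with convergence of $\{x^k\}$ |
|---|---|---|---|
| $S_D\ne\emptyset$ | $k^{-1/(n-1)}$, $n$ fixed | $k^{-1/(n-1)}$ | impossible for every rate |
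| $F$ quasimonotone on $C$ | $k^{-1}\log k$, $n$ fixed | not summable ($n\ge5$, deterministic) | yes |
| $F$ quasimonotone on $\mathbb R^n$ | $k^{-1/6}$, independent of $n$ | optimality not claimed | yes |

In the last two rows, the constants involve a bound for $\|F\|$ on $C$, and the Minty condition is not needed. Thus dropping quasimonotonicity has a cost that convergence theorems and best-iterate bounds do not show. For fixed $n\ge5$, the number of evaluations after which a deterministic algorithm keeps the residual below $\varepsilon$ rises from $\varepsilon^{-1+o(1)}$ to the order $\varepsilon^{-(n-1)}$.

The reason is that, under the Minty condition alone, the solution may be enclosed by a small wall on which the residual is large. An algorithm must find this wall early, since it may not touch it late. For a quasimonotone mapping, one can compute a point, called an anchor below, with the following property: any wall met on a ray from the anchor yields a half-space that cuts off the rest of the ray. So no wall needs to be crossed.

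Several ingredients come from earlier work. Hiding a small region from an algorithm is a standard device, and [7] proves an exponential lower bound for approximating $S_D$. Generating a cut on a segment from a good point to a target is the idea of Veinott's supporting hyperplane method [14]. We also use centroid cuts and normalized steps, in the manner of [15, 16], and shrinking projections [17]. Cutting planes were applied to quasimonotone problems in [18]. A similar uniform last-iterate criterion has been studied for bandit problems [19].

Section 2 fixes the model and collects some lemmas. Section 3 contains the algorithms and the lower bounds. Section 4 shows by an example why the extragradient algorithm does not suffice.

## 2 Preliminaries

Dividing $F$ by its Lipschitz constant, we assume throughout that **$F$ is 1-Lipschitz on $\mathbb R^n$**. Replacing $C$ by $(C-c)/s$ and $F$ by $F(c+s\,\cdot)/s$ preserves this assumption and divides $r$ by $s$. We write $B(x,s)$ for a closed ball and put

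$$H(y):=\{x\in\mathbb R^n:\langle F(y),x-y\rangle\le0\},\qquad y^+:=\Pi_C\big(y-\tfrac12F(y)\big).$$

**Definition 2.1** The mapping $F$ is *quasimonotone* on a set $U$ if, for $x,y\in U$,

$$\langle F(y),x-y\rangle>0\ \Rightarrow\ \langle F(x),x-y\rangle\ge0 .$$

Monotone and pseudomonotone mappings are quasimonotone.

**Definition 2.2** An *algorithm* knows $C$ and chooses points $x^1,x^2,\ldots\in\mathbb R^n$, where $x^k$ is a measurable function of a random seed and of $F(x^1),\dots,F(x^{k-1})$. If it stops at a solution, that point is repeated.

A nonincreasing sequence $\rho_k\to0$ is a *last-iterate bound* for the algorithm on a class of mappings if, for every $F$ in the class,

$$\mathbb P\big(r(x^k)\le\rho_k\text{ for all }k\big)\ge\tfrac12 .$$

There is no restriction on memory or computation. Trial points are counted, because otherwise reporting the best point found would turn any best-iterate bound into a last-iterate bound.

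**Lemma 2.1** *The residual is 3-Lipschitz, vanishes exactly on $S$, and satisfies $r(x)\ge\operatorname{dist}(x,C)$. Moreover:*

(i) *$r(y)/2\le\|y-y^+\|\le r(y)$ for $y\in C$;*

(ii) *$r(x)\ge\min\{\|F(x)\|,1\}$ if $B(x,1)\subset C$;*

(iii) *$\langle F(x),x\rangle\le r(x)(\|F(x)\|+\|x\|)$ for all $x$, if $0\in C$.*

*Proof* The first assertions and (i) are standard properties of the projection. Put $p=\Pi_C(x-F(x))$. Either $p=x-F(x)$ or $p\in\partial C$, which gives (ii). If $0\in C$, then $\langle F(x),p\rangle\le\langle x-p,p\rangle\le\langle x-p,x\rangle$. Adding $\langle F(x),x-p\rangle$ gives (iii). □

In particular, if $r(x^k)\to0$, then $\{x^k\}$ is bounded and its cluster points lie in $S$.

**Lemma 2.2** (Grünbaum's inequality; see [20]) *For a probability measure with a log-concave density, each of the two half-spaces bounded by a hyperplane through the centroid has measure at most $1-1/\mathrm e<\mathrm e^{-1/3}$.*

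The next lemma is a form of the argument used by Aussel and Hadjisavvas [21].

**Lemma 2.3** *Let $F$ be quasimonotone on $C$, and let $x^1,\dots,x^k\in C$ satisfy $C\cap\bigcap_iH(x^i)=\emptyset$. Then there are an index set $I$ and a point $x\in\operatorname{conv}\{x^i:i\in I\}$ with $x\notin H(x^i)$ for all $i\in I$. Every such point lies in $S$.*

*Proof* Existence is the contrapositive of the Knaster–Kuratowski–Mazurkiewicz lemma. For $x'\in C$ near $x$ and $i\in I$, we have $\langle F(x^i),x'-x^i\rangle>0$, and hence $\langle F(x'),x'-x^i\rangle\ge0$. A convex combination gives $\langle F(x'),x'-x\rangle\ge0$. Take $x'=x+s(y-x)$ with $y\in C$, divide by $s$, and let $s\downarrow0$. □

## 3 Main results

### 3.1 VI(F,C) under the Minty condition

**Condition 3.1** $S_D\ne\emptyset$.

Let $D=\operatorname{diam}C$. We begin with an algorithm that combines half-spaces with subdivision.

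**Algorithm 3.1**

**Step 1.** Let $\mathcal Q_0$ consist of one closed axis-parallel cube of side $D$ containing $C$. Set $j:=0$.

**Step 2.** For each $Q\in\mathcal Q_j$, evaluate $F$ at a point $x_Q\in Q\cap C$. If $r(x_Q)=0$, stop.

**Step 3.** Keep $Q$ if $r(x_Q)\le3\operatorname{diam}Q$ and $Q$ meets $H(x_{Q'})$ for every $Q'\in\mathcal Q_j$.

**Step 4.** Split each kept cube into $2^n$ equal cubes, and let $\mathcal Q_{j+1}$ consist of those that meet $C$. Set $j:=j+1$ and return to Step 2.

**Theorem 3.1** *Under Condition 3.1, the evaluation points of Algorithm 3.1 satisfy*

$$r(x^k)\le768\sqrt n\,D\,k^{-1/(n-1)},\qquad\forall k\ge1 .$$

*Proof* A cube containing a point of $S_D$ is kept, so $\mathcal Q_j$ is never empty.

To each kept cube assign $\sigma\in\{-1,1\}^n$ with $\sigma_iF_i(x_Q)\ge0$ for all $i$. For a fixed $\sigma$, the grid of level $j$ splits into at most $n2^{j(n-1)}$ diagonal chains in direction $\sigma$. Since $F(x_Q)\ne0$, a cube lying two or more steps beyond $Q$ in the direction assigned to $Q$ misses $H(x_Q)$. Each chain therefore contains at most two kept cubes with this $\sigma$. Hence $|\mathcal Q_{j+1}|\le n2^{2n+1}2^{j(n-1)}$, and levels $0,\dots,j$ use at most $n2^{n+3}2^{j(n-1)}$ evaluations.

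If $x^k$ belongs to level $j$, it follows that $2^{-j}\le64k^{-1/(n-1)}$. For $j\ge1$, the residual at $x^k$ is at most six times the diameter of the parent cube, that is, at most $12\sqrt nD2^{-j}$. For $j=0$ it is at most $D$. □

**Remark 3.1** Without the half-space test, the same algorithm has rate $k^{-1/n}$ for every Lipschitz mapping. Theorem 3.2 will show that the Minty condition improves on this by only one dimension.

For the lower bounds we write $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$ and $x^k=(u^k,t^k)$. The first lemma keeps the algorithm off a hyperplane.

**Lemma 3.1** *Fix an algorithm and a 1-Lipschitz mapping $G:\mathbb R^{n-1}\to\mathbb R^{n-1}$. There is a function $\psi:\mathbb R\to\mathbb R$, with difference quotients in $[\frac14,\frac12]$ and a zero $t^*\in[-1,1]$, such that the run on $(G(u),\psi(t))$ satisfies*

$$\mathbb P(t^k=t^*\text{ for some }k)\le\tfrac1{10}.$$

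*Proof* We construct piecewise linear functions $\psi_K$ with slopes in $(\frac14,\frac12)$, and nested compact intervals $I_K$ containing the zero of $\psi_K$ in their interior, such that

$$\mathbb P(t^k\in I_K\text{ for some }k\le K)<\tfrac1{10}\quad\text{in the run with }\psi_K. \tag{3.1}$$

Start with $\psi_0(t)=t/3$ and $I_0=[-1,1]$. By changing $\psi_K$ only inside $I_K$, we can move its zero to any sufficiently close point $\tau$ while keeping the slopes in $(\frac14,\frac12)$. Choose $\tau$ that is not an atom of the law of $t^{K+1}$ in the run with $\psi_K$, and call the new function $\psi_{K+1}$.

Outside the event in (3.1), the two runs have the same first $K+1$ points. In the new run, therefore, $\tau\in\{t^1,\dots,t^{K+1}\}$ has probability less than $1/10$. By continuity of measure, (3.1) holds at stage $K+1$ for a small interval $I_{K+1}\subset I_K$ around $\tau$. We take $|I_{K+1}|\le|I_K|/2$.

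The functions $\psi_K$ converge uniformly to a function $\psi$ that equals $\psi_K$ outside $I_K$ and has its zero in $\bigcap_KI_K$. Outside the event in (3.1), the runs with $\psi$ and $\psi_K$ share their first $K$ points. Letting $K\to\infty$ proves the claim. □

Apply Lemma 3.1 with $G=0$ and put $\bar F(u,t)=(0,\psi(t))$. The next lemma places a wall in a ball that the run on $\bar F$ has missed.

**Lemma 3.2** *Let $B(0,4)\subset C$, let $c=(\bar u,t^*)$ with $\|\bar u\|\le1$, and let $0<s\le1$. Suppose that, in the run on $\bar F$, the first $K$ points meet $B(c,s)$ with probability at most $1/10$. Then every last-iterate bound of the algorithm under Condition 3.1 satisfies $\rho_K\ge s/384$.*

*Proof* By Lemma 3.1 there is $\kappa>0$ such that the event $E$ that the first $K$ points avoid both $B(c,s)$ and the slab $|t-t^*|\le\kappa$ has probability greater than $3/4$. Let $\chi\ge0$ be a Lipschitz function with compact support in this slab that is positive on $C\cap\{t=t^*\}$. Write $[a]_0^1=\min\{1,\max\{0,a\}\}$ and put

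$$\phi(x)=\Big[2-\frac{2\|x-c\|}s\Big]_0^1,\qquad\omega(x)=\Big[2-\frac{4\|x-c\|}s\Big]_0^1,\qquad\lambda=\frac{\phi+\eta\chi}8 .$$

Fix a unit vector $e\in\mathbb R^{n-1}$. For $i=0,1,2,3$, let $w_i=ise/24$, so that $\|w_i\|\le s/8$, and define

$$F^{(i)}(x)=\big(\lambda(x)(u-\bar u-\omega(x)w_i),\ \psi(t)\big),\qquad x_i^*=(\bar u+w_i,t^*).$$

The mapping $u-\bar u-\omega w_i$ is $\frac32$-Lipschitz and has norm at most $9s/8$ on $B(c,s)$. Its product with $\phi/8$ is thus $\frac{15}{32}$-Lipschitz. For small $\eta>0$, every $F^{(i)}$ is 1-Lipschitz and $\lambda\le1$.

First we show that

$$\langle F^{(i)}(x),x-x_i^*\rangle>0,\qquad\forall x\in C\setminus\{x_i^*\}. \tag{3.2}$$

With $v=u-\bar u$, the left side is at least

$$\lambda\Big(\Big\|v-\frac{1+\omega}2w_i\Big\|^2-\frac{(1-\omega)^2}4\|w_i\|^2\Big)+\frac{(t-t^*)^2}4 .$$

If $\omega=1$, the bracket equals $\|v-w_i\|^2$. If $\|v\|>\|w_i\|$, the bracket is positive. In both cases (3.2) follows, since $\lambda>0$ on $C\cap\{t=t^*\}$. In the remaining case, $\|x-c\|>s/4$ and $\|v\|\le s/8$. Then $(t-t^*)^2>3s^2/64>\|w_i\|^2$, and (3.2) again follows. By (3.2), VI$(F^{(i)},C)$ has $S=S_D=\{x_i^*\}$.

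Next, let $x\in B(c,s/2)$. Here $\lambda\ge1/8$, so

$$\|F^{(i)}(x)\|\ge\tfrac18\|x-c-\omega(x)(w_i,0)\|.$$

If $\omega(x)<1$, the right side is at least $s/64$. If $\omega(x)=1$, it equals $\|x-x_i^*\|/8$, and the points $x_i^*$ are at least $s/24$ apart. By Lemma 2.1(ii), the residual at $x$ is at least $s/384$ for at least three of the four mappings.

Finally, suppose that $\rho_K<s/384$, and fix a seed in $E$. The four mappings equal $\bar F$ outside the ball and the slab, and they equal each other outside $B(c,s/2)$. The four runs therefore coincide up to and including their first point in $B(c,s/2)$, and this point has index greater than $K$. If there is such a point, at least three runs violate the bound there. If there is none, no run converges to its unique solution, so all four violate the bound.

The success probability, averaged over $i$, is thus at most $1-\frac34\mathbb P(E)<\frac12$. This contradicts Definition 2.2. □

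**Theorem 3.2** *Suppose that $C$ contains a ball of radius $R$. Consider any randomized algorithm on the class of 1-Lipschitz mappings satisfying Condition 3.1.*

(i) *Every last-iterate bound satisfies $\rho_k\ge10^{-5}R\,k^{-1/(n-1)}$ for all $k$.*

(ii) *If $\{x^k\}$ converges almost surely for every mapping in the class, then the algorithm has no last-iterate bound.*

*Proof* Rescale so that the ball is $B(0,4)$.

(i) Fix $K$ and let $s=\frac13(10K)^{-1/(n-1)}$. A maximal $3s$-separated subset of the unit ball of $\mathbb R^{n-1}$ has at least $(3s)^{-(n-1)}=10K$ points $\bar u$. The balls $B((\bar u,t^*),s)$ are disjoint. Hence one of them is met by the first $K$ points of the run on $\bar F$ with probability at most $1/10$. Lemma 3.2 gives $\rho_K\ge K^{-1/(n-1)}/11520$. Undoing the scaling multiplies this by $R/4$.

(ii) The mapping $\bar F$ satisfies Condition 3.1. In its run, the closure of $\{x^k\}$ is therefore almost surely countable. By Fubini's theorem, some $c=(\bar u,t^*)$ with $\|\bar u\|\le1$ lies almost surely outside this closure. For some $s\in(0,1]$, the whole run then meets $B(c,s)$ with probability at most $1/10$. Lemma 3.2 gives $\rho_K\ge s/384$ for every $K$, which contradicts $\rho_K\to0$. □

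**Remark 3.2** The algorithms ISEGS and ISEGA of [5] evaluate $F$ at iterates $x$ converging to a solution, and at points $\Pi_C(x-\lambda F(x))$ with bounded $\lambda$. All their evaluation points therefore converge, and part (ii) applies. It also applies to every modification that retains this property.

### 3.2 VI(F,C) with a quasimonotone mapping

We now replace Condition 3.1 by one of the following conditions.

**Condition 3.2** *$F$ is quasimonotone on $C$.*

**Condition 3.3** *$F$ is quasimonotone on $\mathbb R^n$.*

Up to and including Theorem 3.4, we rescale so that $\operatorname{diam}C=1$, and we fix $M\ge1$ with $\|F\|\le M$ on $C$. One can take $M=1+\|F(x)\|$ for any $x\in C$. The algorithm has a version A, used under Condition 3.2, and a version B, used under Condition 3.3.

At any moment, $\Lambda$ denotes the intersection of $C$ with the sets $H(x)$ for all points $x$ evaluated so far. After each evaluation, the algorithm stops if $r(x)=0$. If $\Lambda=\emptyset$, it moves to a solution given by Lemma 2.3 and stops; finding this point needs no further evaluation.

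**Algorithm 3.2**

**Step 1.** Choose $a_0\in C$. Set $j:=0$.

**Step 2.** Put
$$\delta=2^{-j},\qquad h=\frac\delta2,\qquad\theta=\frac{h^2}{M+2},\qquad\gamma=\frac{\theta h}2 .$$
Choose a target $z\in\Lambda$ as follows.

- A: Let $g$ be the centroid of $\Lambda_h:=\Lambda+B(0,h/8)$ for the measure $\mu_j$ with density $\exp(-(j+1)\|x-a_0\|^2)$. Take $z=\Pi_\Lambda(g)$.
- B: Take $z=\Pi_\Lambda(a_0)$.

**Step 3.** Evaluate $F$ at $y_i=a_j+i\delta(z-a_j)$ for $i=0,1,\dots,2^j$, in this order. As soon as $r(y_i)\ge8\delta$, evaluate $F$ at $y_i^+$ and return to Step 2.

**Step 4.** Let $U=C\cap B(z,h)$. Evaluate $F$ at points $w_1,\dots,w_m\in U$ chosen as follows.

- A: $m=\lceil3n\ln(1/\gamma)\rceil$, and $w_i$ is the ordinary centroid of $U\cap\bigcap_{l<i}H(w_l)$.
- B: $m=\lfloor4/\theta^2\rfloor+1$, $w_1=z$, and $w_{i+1}=\Pi_U\big(w_i-\gamma F(w_i)/\|F(w_i)\|\big)$.

**Step 5.** If $\operatorname{dist}(z,\Lambda)\le h/2$, set $a_{j+1}:=z$ and $j:=j+1$. In either case return to Step 2.

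The evaluations made with a given value of $j$ form *stage* $j$. A target that does not become $a_{j+1}$ is *rejected*. All evaluation points lie in $C$.

**Definition 3.1** A point $a\in C$ is a *$\delta$-anchor* if for every $y\in C$ there is $x\in C\cap B(a,\delta)$ with $\langle F(y),x-y\rangle\le\delta^2$.

The first lemma explains why Step 3 can turn back.

**Lemma 3.3** *Let $a$ be a $\delta$-anchor. Then $r(a)<8\delta$. If $z\in C$, $y\in[a,z]$ and $r(y)\ge8\delta$, then*

$$\operatorname{dist}\big(z,\ C\cap H(y^+)\big)>\delta .$$

*Proof* Let $y\in C$ satisfy $r(y)\ge8\delta$. By Lemma 2.1(i), $d:=\|y-y^+\|\ge4\delta$. Put $v=y-y^+-\frac12(F(y)-F(y^+))$. Lipschitz continuity gives

$$\langle v,y-y^+\rangle\ge d^2/2,\qquad\|v\|\le3d/2 .$$

The projection inequality for $y^+$ gives

$$\langle v,x-y^+\rangle\le\tfrac12\langle F(y^+),x-y^+\rangle,\qquad\forall x\in C. \tag{3.3}$$

Apply Definition 3.1 to the point $y^+$. By (3.3),

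$$\langle v,a-y^+\rangle\le\tfrac12\delta^2+\tfrac32d\delta\le\tfrac{13}{32}d^2 .$$

Hence $\langle v,y-a\rangle>0$. In particular $y\ne a$, which proves $r(a)<8\delta$.

If also $y\in[a,z]$, then $z-y$ is a nonnegative multiple of $y-a$, so $\langle v,z-y^+\rangle\ge d^2/2$. For $x\in C\cap H(y^+)$, (3.3) now gives $\langle v,z-x\rangle\ge d^2/2$. Thus $\|z-x\|\ge d/3>\delta$. □

The anchor property involves all of $C$. Quasimonotonicity allows it to be certified by evaluations in a small ball.

**Lemma 3.4** *In either version, $a_j$ is a $2^{-j}$-anchor.*

*Proof* For $j=0$, take $x=y$ in Definition 3.1. Now suppose that Step 5 accepts $z$, and that $z$ is not an $h$-anchor. Then some $y\in C$ satisfies $\langle F(y),x-y\rangle>h^2$ for all $x\in U$. For $\|y'-y\|\le\theta$ and every $i$, we have $\|w_i-y'\|\le2$, and so

$$\langle F(y'),w_i-y'\rangle>h^2-2\theta-M\theta=0 .$$

Put $P=\bigcap_{i\le m}H(w_i)$. By quasimonotonicity, $P$ contains $(1-\theta)y+\theta C$ under Condition 3.2, and $P$ contains $B(y,\theta)$ under Condition 3.3.

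By Step 5, there is $p\in C\cap P$ with $\|p-z\|\le h/2$. The homothety $x\mapsto p+\frac h2(x-p)$ maps $C$ into $U$ and $P$ into $P$.

In version A, it follows that $P\cap U$ contains a translate of $\gamma C$. Hence $\operatorname{vol}(P\cap U)\ge\gamma^n\operatorname{vol}U$. But Lemma 2.2 gives $\operatorname{vol}(P\cap U)<\mathrm e^{-m/3}\operatorname{vol}U\le\gamma^n\operatorname{vol}U$, a contradiction.

In version B, it follows that $B(q,\gamma)\subset P$ for some $q\in U$. Hence $\langle F(w_i),w_i-q\rangle\ge\gamma\|F(w_i)\|$, and

$$\|w_{i+1}-q\|^2\le\|w_i-q\|^2-\gamma^2,\qquad i=1,\dots,m .$$

Since $\|w_1-q\|\le h$, we obtain $m\le h^2/\gamma^2=4/\theta^2$, again a contradiction. □

**Lemma 3.5** *Every evaluation point of stage $j$ has residual at most $44\cdot2^{-j}$, and lies within $11\cdot2^{-j}$ of the segment joining $a_j$ to the current target. The stage has $O(n(j+1))$ targets in version A and $O(4^j)$ targets in version B, with absolute constants.*

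*Proof* By Lemmas 3.3 and 3.4, $r(y_0)<8\delta$. Consecutive points of Step 3 are at most $\delta$ apart, so every evaluated $y_i$ has $r(y_i)<11\delta$. Then $\|y_i^+-y_i\|<11\delta$ and $r(y_i^+)<44\delta$. Step 4 is reached only if $r(z)<8\delta$, and then $r(w_i)<8\delta+3h<10\delta$. This proves the first assertion.

Suppose that a target $z$, chosen from $\Lambda$, is rejected. Let $\Lambda'\subset\Lambda$ be the set from which the next target is chosen. Lemma 3.3 and Step 5 give

$$\operatorname{dist}(z,\Lambda')>h/2. \tag{3.4}$$

In version A, $\|g-z\|\le h/8$, so $g\notin\Lambda'_h$. The convex set $\Lambda'_h$ therefore lies on one side of a hyperplane through $g$, and $\mu_j(\Lambda'_h)\le\mathrm e^{-1/3}\mu_j(\Lambda_h)$ by Lemma 2.2. Every set $\Lambda_h$ of the stage contains a ball of radius $h/8$ and lies in $B(a_0,2)$. Their measures thus differ by a factor of at most $\mathrm e^{4(j+1)}(16/h)^n$. Hence there are at most $12(j+1)+3n\ln(16/h)$ rejections.

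For version B, put $\pi=\Pi_\Lambda(a_0)$ and $\pi'=\Pi_{\Lambda'}(a_0)$. Since $\pi'\in\Lambda$,

$$\|\pi'-\pi\|^2\le\|\pi'-a_0\|^2-\|\pi-a_0\|^2. \tag{3.5}$$

By (3.4) and $\operatorname{diam}C=1$, there are at most $4/h^2$ rejections. □

We can now prove global convergence and then the complexity bounds.

**Theorem 3.3** *Use version A under Condition 3.2, or version B under Condition 3.3. Then Algorithm 3.2 either stops at a point of $S$, or its whole sequence of evaluation points converges to a point of $S_D$.*

*Proof* Suppose that it does not stop. By Lemma 3.5 every stage ends, so $j\to\infty$. The sets $\Lambda$ decrease, and (3.5) holds for any two of them. Hence the points $\pi=\Pi_\Lambda(a_0)$ form a Cauchy sequence, with a limit $\bar x\in C$. In version B these points are the targets.

In version A, let $\pi_h=\Pi_{\Lambda_h}(a_0)$, so that $\|\pi_h-\pi\|\le h/8$. The set $\Lambda_h$ is convex, and $\langle\pi_h-a_0,x-\pi_h\rangle\ge0$ on it. Along each ray from $\pi_h$, the density of $\mu_j$ restricted to $\Lambda_h$ is therefore $\exp(-(j+1)\|x-\pi_h\|^2)$ times a nonincreasing function. In polar coordinates, this shows that the mean of $\|x-\pi_h\|^2$ is at most its Gaussian value $n/(2j+2)$. By Jensen's inequality,

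$$\|z-\pi\|\le\frac h4+\sqrt{\frac n{2j+2}}\to0 .$$

In both versions, the targets converge to $\bar x$. So do the points $a_j$, and by Lemma 3.5 so do all evaluation points. Lemma 3.4 gives $\langle F(y),a_j-y\rangle\le4^{-j}+M2^{-j}$ for all $y\in C$. Hence $\bar x\in S_D$. □

**Theorem 3.4** *Let $\operatorname{diam}C=1$, $\varepsilon\in(0,1)$ and $\ell=\ln(2M/\varepsilon)$. There is an absolute constant $c_0$ such that the evaluation points of Algorithm 3.2 satisfy $r(x^k)\le\varepsilon$*

(i) *for all $k\ge c_0(n\ell/\varepsilon+n^2\ell^3)$, in version A under Condition 3.2;*

(ii) *for all $k\ge c_0M^2\varepsilon^{-6}$, in version B under Condition 3.3.*

*The algorithm does not depend on $\varepsilon$. Thus $r(x^k)=O(k^{-1}\log k)$ for fixed $n$ and $M$ in case (i), and $r(x^k)=O(M^{1/3}k^{-1/6})$ uniformly in $n$ in case (ii).*

*Proof* By Lemma 3.5, the residual is at most $\varepsilon$ from stage $J=\lceil\log_2(44/\varepsilon)\rceil$ onward. After a stop it is zero. Each target costs at most $2^j+2+m$ evaluations. Hence stage $j$ costs

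$$O\Big(n(j+1)\big(2^j+n(j+\ln 2M)\big)\Big)$$

evaluations in version A, and $O(M^22^{6j})$ evaluations in version B. Summing over $j<J$ proves both claims. □

The last theorem shows that the exponent in part (i) is optimal for deterministic algorithms when $n\ge5$, already for convex minimization.

**Theorem 3.5** *Let $n\ge5$. Consider the class of 1-Lipschitz mappings that vanish at some point of $C$ and are gradients of functions convex on $C$. Every last-iterate bound of a deterministic algorithm on this class satisfies $\sum_k\rho_k=\infty$.*

*Proof* Rescale so that $B(0,17)\subset C$, and suppose that $\sum_k\rho_k<\infty$. Let $V$ be the unit ball of $\mathbb R^{n-1}$. For a unit vector $e$ and $b\in[0,1]$, put $V_{e,b}=\{u\in V:\langle e,u\rangle\le b\}$. Take $\psi$ and $t^*$ from Lemma 3.1 with $G(u)=\frac12(u-\Pi_V(u))$, and let $\Psi'=\psi$.

Call a smooth function $f$ *admissible* if $\|\nabla f\|\le1$, $\|\nabla^2f\|\le\frac12$, and $\Psi(t)+f(u,t)$ is convex on $C$. For such $f$, define

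$$F_{e,b}(x)=\Big(\tfrac12\big(u-\Pi_{V_{e,b}}(u)\big),\ \psi(t)\Big)+\nabla f(x).$$

This mapping is 1-Lipschitz and is the gradient of $\frac14\operatorname{dist}^2(u,V_{e,b})+\Psi(t)+f(x)$. It differs from $(u/2,\psi(t)-\psi(0))$ by at most $2$ in norm. For $\|x\|\ge16$ it follows that $\langle F_{e,b}(x),x\rangle\ge\|x\|^2/8\ge\|F_{e,b}(x)\|+\|x\|$. By Lemma 2.1(ii) and (iii), its residual satisfies

$$r(x)\ge\min\{\|F_{e,b}(x)\|,1\},\qquad\forall x\in\mathbb R^n. \tag{3.6}$$

Its solutions are therefore zeros, and $F_{e,b}$ belongs to the class.

*First, we bound the speed of exploration.* In the run on $F_{e,1}$, put

$$p^k=\Pi_V(u^k),\qquad b_k(e)=\max\{0,\langle e,p^1\rangle,\dots,\langle e,p^k\rangle\},\qquad b_0(e)=0 .$$

For $b=b_{k-1}(e)$, the mappings $F_{e,b}$ and $F_{e,1}$ agree at $x^1,\dots,x^{k-1}$. Both runs thus have the same point $x^k$. If $\rho_k<1$, then by (3.6) both mappings have norm at most $\rho_k$ there. Their difference at $x^k$ has norm at least $(b_k(e)-b_{k-1}(e))/2$. Hence, for every admissible $f$,

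$$b_k(e)-b_{k-1}(e)\le4\rho_k\qquad\text{whenever }\rho_k<1. \tag{3.7}$$

*Next, we find an unexplored direction.* Take $f=0$. Then $F_{e,1}=(G,\psi)$ does not depend on $e$. Since the algorithm is deterministic, $t^k\ne t^*$ for all $k$. If $e$ is none of the points $p^i$ and $\rho_k<1$, then (3.7) gives

$$\ln\frac{1-b_{k-1}(e)}{1-b_k(e)}\le\frac{4\rho_k}{1-\langle e,p^k\rangle}. \tag{3.8}$$

Indeed, the left side vanishes unless $b_k(e)=\langle e,p^k\rangle$.

For $p\in V\setminus\{0\}$, we have $1-\langle e,p\rangle\ge(1-\cos\vartheta)/2$, where $\vartheta$ is the angle between $e$ and $p$. For uniformly distributed $e$, the density of $\vartheta$ is proportional to $\sin^{n-3}\vartheta$. Since $n\ge5$, the mean of $(1-\langle e,p\rangle)^{-1}$ is bounded uniformly over $p\in V$. The right side of (3.8) is therefore summable for almost every $e$. We fix a direction $e$ with $\beta:=\sup_kb_k(e)<1$, and then an index $K$ with

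$$\rho_K<1,\qquad\beta+4\sum_{k>K}\rho_k<1. \tag{3.9}$$

*Finally, we put the solution in this direction.* Let $q(u)=\frac12\|u-2e\|^2$. Let $\chi(t)$ be smooth with compact support, equal to $1$ near $t^*$ and to $0$ near $t^1,\dots,t^K$. Let $\zeta(u)$ be smooth with compact support, equal to $1$ near the projection of $C$ onto $\mathbb R^{n-1}$. Take $f=\eta\,\zeta(u)\chi(t)^2q(u)$ with $\eta>0$.

The function $\Psi(t)-t^2/8$ is convex. On $C$, the Hessian form of $t^2/8+f$ at a vector $(v,s)$ equals

$$\eta\|\chi v+2s\chi'\nabla q\|^2+\big(\tfrac14+O(\eta)\big)s^2 .$$

So $f$ is admissible for small $\eta$.

A zero $(u,t)\in C$ of the new mapping $F_{e,1}$ satisfies $\psi(t)+\eta(\chi^2)'(t)q(u)=0$. Since $(\chi^2)'$ vanishes near $t^*$, this forces $t=t^*$ for small $\eta$. The other equation is then

$$\tfrac12(u-\Pi_V(u))+\eta u=2\eta e .$$

It shows that $u$ is a positive multiple of $e$ and that $\|u\|>1$. Thus every solution has $\Pi_V(u)=e$. Because $r(x^k)\to0$, the new run has $p^k\to e$.

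However, the new run has the same first $K$ points as the run with $f=0$. By (3.7) and (3.9), it satisfies $\sup_k\langle e,p^k\rangle<1$. This contradiction proves the theorem. □

**Remark 3.3** Every mapping used in Theorems 3.2 and 3.5 vanishes somewhere in $C$, so $\|F\|\le\operatorname{diam}C$ on $C$. The lower bounds therefore remain valid if the rate may depend on a bound for $\|F\|$, as it does in Theorem 3.4.

## 4 An example

The following example shows that Theorem 3.4 cannot be obtained by a better analysis of the extragradient algorithm.

**Example 4.1** Let $C=[-1,1]^n$, $0<\eta\le1$, and

$$F(x)=\tfrac12\big(\min\{x_1^2,1\}+\eta\big)(1,0,\dots,0).$$

This is a perturbation of the one-dimensional case of [5, Example 4.4]. The mapping is 1-Lipschitz and bounded by $1$. It is pseudomonotone on $\mathbb R^n$, being a positive multiple of a constant vector.

Run the extragradient algorithm from the origin with step-size $1/2$. Until it reaches $-1$, the first coordinate decreases in each iteration by an amount between $\eta/4$ and $1/2$. Some iterate therefore has $x_1\in[-\frac34,-\frac14]$, where $r\ge1/32$.

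For $\eta=0$ the origin is a fixed point, and each iterate depends continuously on $\eta$. The index of the iterate just found thus tends to infinity as $\eta\downarrow0$. So the algorithm has no last-iterate bound on this family. Both versions of Algorithm 3.2 have bounds independent of $\eta$.

## 5 Conclusion

For Lipschitz variational inequalities on a compact convex set with interior in $\mathbb R^n$, $n\ge2$, the Minty condition gives the optimal last-iterate rate $k^{-1/(n-1)}$ when every evaluation point is counted. It gives no uniform rate if these points must also converge. Quasimonotonicity gives convergence together with the rate $O(k^{-1}\log k)$ in fixed dimension, and this exponent is optimal for deterministic algorithms when $n\ge5$. Quasimonotonicity on the whole space also gives the dimension-free rate $O(k^{-1/6})$.

The optimal dimension-free exponent remains open. We have not bounded the arithmetic cost of the centroids, the projections or the point in Lemma 2.3.
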